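\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\supp}{\mathrm{supp}}

\title{Conditional Quadratic Lower Bounds for the\\ Alignment Research Center Matrix Completion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We show that the first matrix completion problem of the Alignment Research Center (ARC) has a negative answer, unless sparse linear algebra can be done in subquadratic time. ARC's two problems arose in its work on heuristic estimators for neural networks~\cite{cnx}. It asked for either an algorithm or a lower bound under a hardness assumption from the literature.\footnote{\url{https://www.alignment.org/blog/prize-for-matrix-completion-problems/}} Our main tool is an unconditional reduction showing that an $n\times n$ partial matrix can encode an arbitrary semidefinite program (SDP) of order $n^{1-o(1)}$ with $n^{2-o(1)}$ nonzero coefficients. The two problems are the following.

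\paragraph{Question 1 (existence of positive semidefinite completions):} The input is $m$ entries of a symmetric $n\times n$ matrix, the diagonal among them. Is $\tilde O(nm)$ time enough to decide whether the other entries can be chosen to make the matrix positive semidefinite (PSD)?

\paragraph{Question 2 (fast approximate squaring):} The input is $A\in\RR^{n\times n}$ and $m=\Omega(n)$ entries of $AA^T$. Is $\tilde O(nm)$ time enough to find some PSD matrix with those entries?

\medskip
In both questions $\tilde O(\cdot)$ may hide powers of $\log(1/\varepsilon)$, where $\varepsilon$ is the precision. Angell~\cite{angell} treats the questions as SDPs and obtains running times that are polynomial in $1/\varepsilon$, such as $\tilde O(\min\{nm/\varepsilon,m/\varepsilon^{3/2}\})$ for Question 1. ARC closed its contest without a complete solution, guessing that logarithmic dependence is impossible.\footnote{\url{https://www.alignment.org/blog/matrix-completion-prize-results/}} We prove three results.
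\begin{enumerate}
\item \emph{Completion is as hard as semidefinite programming at every sparsity} (Theorem~\ref{thm:main}). A bounded SDP of order $d$ with $N$ nonzeros reduces to one completion problem with $n\approx d+\sqrt N$ and $m\approx d+N$, up to subpolynomial factors.
\item \emph{Question 1 conditionally requires $m^{2-o(1)}$ time} (Theorem~\ref{thm:q1}). This holds for $m=\Theta(n^\mu)$ with any fixed $1<\mu\le2$. For dense patterns it gives $n^{4-o(1)}$, where ARC asked for $n^3$. For the exact problem the assumption is the sparse rank conjecture of Bafna and Vyas~\cite{bv}. At inverse polynomial precision it is that testing whether a sparse matrix is PSD takes quadratic time. An $\tilde O(nm)$ algorithm would lower the exponent of these problems from $2$ to $3/2$.
\item \emph{The same bound holds for Question 2 if the answer is determined by the given entries} (Theorem~\ref{thm:q2}), even though the algorithm may read $A$. This covers the maximum-entropy completion.
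\end{enumerate}
Two cases are not settled. For $m=n^{1+o(1)}$ we show only that Question 1 is as hard as general sparse semidefinite programming. Question 2 with no restriction on the answer remains open for $m\le n^{\omega-1}$, where $\omega\le9/4$~\cite{openai} is the matrix multiplication exponent.

Completion is easy on chordal patterns~\cite{gjsw}. The hardness results that we know of all impose a rank constraint~\cite{elv,hmrw,ch}, so they do not apply to the convex problem. Interior point methods solve SDPs of order $n$ to high accuracy in $n^{9/2+o(1)}$ time~\cite{hjstz,sz}. The exponent of dense completion is therefore conditionally between $4$ and $9/2$. The closest reductions are those of Kyng and Zhang~\cite{kz} and Kyng, Wang and Zhang~\cite{kwz}, who embed general linear systems in structured linear systems and in packing linear programs. Such reductions spend at least one dimension per unknown. For completion this would give $nm\ge N^2$, which contradicts nothing. We have to compress the dimension to about $\sqrt N$.

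\section{Semidefinite programming formulation}

Let $\Sym^n$ be the space of real symmetric matrices of order $n$, let $e_a$ be a coordinate vector, and let $[k]=\{1,\dots,k\}$. A \emph{partial matrix} is a symmetric matrix of which only some entries, including the whole diagonal, are \emph{given}. An \emph{$\varepsilon$-completion} is a symmetric matrix $Z\succeq-\varepsilon I$ that agrees with all given entries. A partial matrix is \emph{completable} if it has a $0$-completion. Allowing errors in the given entries instead changes $\varepsilon$ by at most a factor $n$.

We work on a real RAM with square roots and with uniform and Gaussian samples. Algorithms may fail with probability $1/3$. The given entries of our hard instances have magnitude at most $2$.

We consider the feasibility problem
\begin{equation}
\text{find } X\in\Sym^d,\ x\in\RR^q\quad\text{with}\quad \cA X+Bx=b,\quad X\succeq0,\quad X_{ii}\le1\ \ (i\in[d]),\quad \|x\|_\infty\le1. \tag{P}\label{eq:P}
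\end{equation}
Each of its $r\ge1$ equations is presented as a list of the nonzero coefficients of the variables $X_{ij}$ ($i\le j$) and $x_j$. All coefficients and right-hand sides lie in $[-1,1]$. Any SDP feasibility problem with a known bound on its solution takes this form after scaling. Let $N\ge2$ be the number of nonzero coefficients plus $r+q$, and call $S=d+N$ the \emph{size}. We allow $d=0$.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic $S^{1+o(1)}$-time algorithm that maps an instance of \eqref{eq:P} to a partial matrix $M$ of order $n$ with $m$ given entries, all in $[-1,1]$, where
\[
n\le(d+\sqrt N)\,S^{o(1)},\qquad m\le S^{1+o(1)},
\]
such that the following hold.
\begin{enumerate}
\item[(a)] If \eqref{eq:P} is feasible, then $M$ is completable. A $0$-completion can be computed from a feasible point in $O(n^3)$ time.
\item[(b)] From any $\varepsilon$-completion $Z$ of $M$, with $0\le\varepsilon\le1$, one obtains in $O(d^2+N)$ time a pair $(X,x)$ with
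\[
\|\cA X+Bx-b\|_\infty\le S^C\sqrt\varepsilon,\qquad X\succeq0,\qquad X_{ii}\le1+S^C\varepsilon,\qquad\|x\|_\infty\le S^C.
\]
Each $x_j$ is either zero or $\Delta$ times a fixed off-diagonal entry of $Z$, where $\Delta\le S^C$ does not depend on $Z$.
\end{enumerate}
If $d=0$, then also $m=\Omega(n^2/\log^2n)$.
\end{theorem}

Completion is itself a case of \eqref{eq:P}, with $d=n$ and $N=O(m)$. Hence, throughout the range $d\le N\le d^2$, high-accuracy completion and high-accuracy semidefinite programming have the same running time up to subpolynomial factors. For example, finding completions in $\tilde O(nm)$ time when $m=n^{1+o(1)}$ would solve every bounded SDP with $O(d)$ nonzeros in $d^{2+o(1)}$ time. The recent bound of Song and Zhang~\cite[Theorem 1.4]{sz} for such programs is about $d^{2.9}$.

We first replace $X$ by a matrix with known diagonal and shorten the equations. Let $J=\frac12\binom{\phantom{-}I}{-I}\in\RR^{2d\times d}$.

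\begin{fact}\label{fact:short}
In $O(S)$ time one can write down at most $4N$ \emph{short equations}, each with at most three terms and with coefficients and right-hand side in $[-1,1]$. Their variables are at most $4N$ entries $Y_{ij}$ ($i\le j$) of a matrix $Y\in\Sym^{2d}$, coordinates of $x$, and auxiliary scalars. They have the following properties.
\begin{enumerate}
\item[(a)] A feasible point of \eqref{eq:P} gives an exact solution in which $Y\succeq0$ has unit diagonal and every variable has magnitude at most $N$.
\item[(b)] If all short equations hold to within $\eta$, then $\|\cA(J^TYJ)+Bx-b\|_\infty\le4N\eta$.
\end{enumerate}
\end{fact}

\begin{proof}
Substitute $X=J^TYJ$, so that each $X_{ij}$ becomes four terms with weights $\pm\frac14$. Replace each resulting equation $\sum_{j=1}^tw_jz_j=\beta$ by
\[
s_0=0,\qquad s_{j-1}+w_jz_j-s_j=0\quad(j\in[t]),\qquad s_t=\beta,
\]
with new variables $s_j$. This gives the stated counts, and (b) follows by telescoping. For (a), let $D_0$ be diagonal with entries $1-X_{ii}\ge0$ and take
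\[
Y=\begin{pmatrix}X&-X\\-X&X\end{pmatrix}+\begin{pmatrix}D_0&D_0\\D_0&D_0\end{pmatrix}.
\]
Then $Y\succeq0$ has unit diagonal and $J^TYJ=X$. Each partial sum has magnitude at most $\sum_j|w_j|\le N$.
\end{proof}

\section{Compression method}

This section proves Theorem~\ref{thm:main}. We store the variables in entries that are not given. One additional row of the partial matrix can then impose a linear equation on each column, so $n$ rows can carry about $n^2$ equations. However, all equations imposed by one row use the same coefficients in the same positions. We obtain arbitrary coefficients from a progression-free set, and arbitrary positions from a routing network.

\subsection{Probes}

A fully given singular block forces a linear relation among the Gram vectors of every PSD completion. This is the basis of facial reduction for completion problems~\cite{kw}, and we need a quantitative form of it.

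Let $G$ be a partial matrix with index set $V$. A \emph{probe} is a vector $p\in\RR^V$ such that all entries of $G$ in $\supp(p)\times\supp(p)$ are given. A \emph{test} of $p$ against an index $a\notin\supp(p)$ is an equation $p^TWe_a=\beta$ on a completion $W$ of $G$.

Suppose we have a list of probes and tests, with at most one test for each probe and index. The \emph{extension} of $G$ has one new index $\hat p$ for each listed probe $p$. Its new given entries are
\[
(\hat p,\hat p)\mapsto p^TGp,\qquad(\hat p,a)\mapsto(Gp)_a\ \text{ for }a\in\supp(p),\qquad(\hat p,a)\mapsto\beta\ \text{ for each test}.
\]
The first two expressions involve only given entries of $G$.

\begin{lemma}\label{lem:probe}
A $0$-completion of $G$ that passes all tests extends to a $0$-completion of the extension. Conversely, let $Z$ be an $\varepsilon$-completion of the extension and let $W$ be its block on $V$. Then every test satisfies
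\[
|p^TWe_a-\beta|\le\sqrt{\varepsilon\,(1+\|p\|_2^2)\,(G_{aa}+\varepsilon)}.
\]
\end{lemma}

\begin{proof}
For the first claim take $[I\ P]^TW[I\ P]$, where the columns of $P$ are the probes. For the second, let $v=p-e_{\hat p}$. Then $v^TZv=p^TGp-2p^TGp+p^TGp=0$. Since $v_a=0$,
\[
p^TWe_a-\beta=v^TZe_a=v^T(Z+\varepsilon I)e_a.
\]
Now apply the Cauchy--Schwarz inequality for the PSD form $Z+\varepsilon I$.
\end{proof}

\subsection{Placing the equations}

Call $T\subseteq[K]$ \emph{progression-free} if $t'+t''=2t$ with $t,t',t''\in T$ forces $t=t'=t''$. Behrend~\cite{behrend} constructs such a set with $|T|\ge K\,2^{-O(\sqrt{\log K})}$, and the construction takes $K^{1+o(1)}$ time. We can therefore fix $K$ and $T$ with
\[
K|T|\ge4N,\qquad K\le\sqrt N\,2^{O(\sqrt{\log N})}.
\]
Index the short equations by distinct pairs $(s,t)\in[K]\times T$. Let $w_{s,t,g}$ be the coefficient of term $g\in[3]$ of equation $(s,t)$, and let $\beta_{s,t}$ be its right-hand side. Sums below run over the terms that exist.

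Let $k=2^h$ be the least power of two with $k\ge2d+6K$. The \emph{board} is a $k\times k$ array. We name $2d$ of its rows $i\in[2d]$, and name $6K$ others, the \emph{equation rows}, $(g,a)\in[3]\times[2K]$. We name $2d$ of its columns $j\in[2d]$, and name $3K$ others, the \emph{equation columns}, $\langle c\rangle$ for $c\in[3K]$. Two kinds of cells are \emph{occupied}, and each occupied cell is labeled by a variable.
\begin{itemize}
\item Term $g$ of equation $(s,t)$ occupies the cell $u_{s,t,g}=((g,s+t),\langle s+2t\rangle)$. Its label is the variable in that term.
\item Each variable $Y_{ij}$ that occurs in a short equation also occupies the \emph{source cell} $(i,j)$, with label $Y_{ij}$.
\end{itemize}
These cells are distinct, because $(s+t,s+2t)$ determines $(s,t)$. There are at most $16N$ of them. The placement of the terms is the triangle arrangement of Ruzsa and Szemer\'edi~\cite{rs}.

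\begin{fact}\label{fact:isolate}
Let $F$ be a real function on the board that vanishes on every unoccupied cell lying in both an equation row and an equation column. Then for each short equation $(s,t)$,
\[
\sum_{t',g}w_{s,t',g}\,F\big((g,s+t'),\langle s+2t\rangle\big)=\sum_gw_{s,t,g}\,F(u_{s,t,g}).
\]
\end{fact}

\begin{proof}
If a cell on the left is occupied, it equals some $u_{s'',t'',g}$. Then $s''+t''=s+t'$ and $s''+2t''=s+2t$. Subtracting gives $t'+t''=2t$, so $t'=t$.
\end{proof}

\subsection{Routing}

It remains to make cells with the same label hold the same value. Let $\pi$ be a permutation of the occupied cells with one cycle for each label. We route $\pi$ through a Bene\v{s} network~\cite{benes}, and recall the standard argument because we need it for partial permutations.

\begin{lemma}\label{lem:benes}
Let $U\subseteq\{0,1\}^\nu$ and let $\pi:U\to\{0,1\}^\nu$ be injective. In $|U|\nu^{O(1)}$ time one can find injections $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_{2\nu-1}=\pi$ from $U$ to $\{0,1\}^\nu$ such that $\sigma_{\ell-1}(u)$ and $\sigma_\ell(u)$ always agree outside bit $\min\{\ell,2\nu-\ell\}$.
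\end{lemma}

\begin{proof}
The case $\nu=1$ is trivial. Otherwise write $u'$ for $u$ without its first bit. Form a bipartite multigraph with an edge from $u'$ to $\pi(u)'$ for each $u\in U$. Its degrees are at most two, so alternating along its paths and even cycles gives a proper edge coloring $\chi:U\to\{0,1\}$. Set $\sigma_1(u)=(\chi(u),u')$ and $\sigma_{2\nu-2}(u)=(\chi(u),\pi(u)')$. On each color class, $u'\mapsto\pi(u)'$ is a well-defined injection. Recursing on the two classes gives the intermediate maps.
\end{proof}

Encode a cell by $\nu=2h$ bits, with the row in the odd positions and the column in the even positions. Apply the lemma and append $\sigma_{4h}=\pi$. An odd step changes at most one prescribed bit of the row, and an even step changes at most one prescribed bit of the column. Write $\sigma_\ell(u)=(i_\ell(u),j_\ell(u))$.

\subsection{The partial matrix}

The index set $V$ consists of indices $y_1,\dots,y_{2d}$, \emph{left} indices $L(\alpha,i)$ and \emph{right} indices $R(\alpha,j)$. Here $\alpha$ is an integer modulo $2h$, and $i$ and $j$ range over the rows and columns of the board. For an occupied cell $u$ and $0\le\ell\le4h$, define the matrix position
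\[
\pos_\ell(u)=\Big(L\big(\lceil\ell/2\rceil,i_\ell(u)\big),\ R\big(\lfloor\ell/2\rfloor,j_\ell(u)\big)\Big).
\]
For $0\le\ell<4h$ the pairs $(\lceil\ell/2\rceil,\lfloor\ell/2\rfloor)$ are distinct modulo $2h$. Each $\sigma_\ell$ is injective, so all positions $\pos_\ell(u)$ with $\ell<4h$ are distinct. Also $\pos_{4h}(u)=\pos_0(\pi(u))$. We identify the board with the block of positions $(L(0,i),R(0,j))$.

\paragraph{Given entries.} Let $Q=1+2kN$. The partial matrix $G$ on $V$ has the following given entries.
\begin{enumerate}
\item[(G1)] The diagonal is $1$ at each $y_i$ and $Q$ at each left or right index.
\item[(G2)] The entries $(L(0,i),y_i)$ and $(R(0,i),y_i)$ are $1$ for $i\in[2d]$.
\item[(G3)] The entry $(L(0,i),L(0,i'))$ is $0$ for distinct equation rows $i,i'$. The entry between the two indices of each routing probe, defined below, is also $0$.
\item[(G4)] Each unoccupied board cell lying in both an equation row and an equation column is $0$.
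\end{enumerate}

\paragraph{Tests.} There are three kinds.
\begin{enumerate}
\item \textit{\textbf{Source tests.}} For each source cell $(i,j)$, test $e_{L(0,i)}-e_{y_i}$ against $R(0,j)$ with value $0$. If $i\ne j$, also test $e_{R(0,j)}-e_{y_j}$ against $y_i$ with value $0$. These tests say that
\begin{equation}\label{eq:source}
W(L(0,i),R(0,j))=W(y_i,R(0,j))=W(y_i,y_j).
\end{equation}
For $i=j$ the second equality already follows from (G1) and (G2). At most $4d$ probes are used.
\item \textit{\textbf{Routing tests.}} For each occupied cell $u$ and each $\ell\in[4h]$, require
\begin{equation}\label{eq:route}
W(\pos_{\ell-1}(u))=W(\pos_\ell(u)).
\end{equation}
The two positions share their right index if $\ell$ is odd, and their left index if $\ell$ is even. So \eqref{eq:route} tests a probe $e_{L(\alpha,i)}-e_{L(\alpha+1,i')}$ or $e_{R(\alpha,j)}-e_{R(\alpha+1,j')}$ against the shared index. We list each such probe once. For fixed $\ell$ there are at most $2k$ of them, because only one prescribed bit can change.
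\item \textit{\textbf{Equation tests.}} For each $s$ that indexes some short equation, list the probe $p_s=\sum_{t,g}w_{s,t,g}\,e_{L(0,(g,s+t))}$. For each short equation $(s,t)$, test $p_s$ against $R(0,\langle s+2t\rangle)$ with value $\beta_{s,t}$.
\end{enumerate}
By (G1)--(G3) these vectors are indeed probes. Each has $\|p\|_2^2\le3K$. Every given entry of the extension has magnitude at most $\Delta:=3KQ$. We define $M$ to be the extension divided by $\Delta$.

\subsection{Size and error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Size.} We have $|V|=2d+4hk$, and there are at most $4d+8hk+K$ probes. Hence $n=O(hk)$. There are $O(hN)$ tests. Apart from tests, each two-term probe accounts for $O(1)$ given entries. The equation rows, the probes $p_s$ and (G4) account for $O(K^2)$. Thus $m=O(hk+K^2+hN)$. The bounds on $n$, $m$ and the running time follow from $k=O(d+K)$ and $h=O(\log S)$. If $d=0$, then $n=O(K\log 2K)$, while (G3) gives $m\ge K^2$.

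\emph{Part (a).} Take the solution from Fact~\ref{fact:short}(a), and write $Y$ as the Gram matrix of unit vectors $v_1,\dots,v_{2d}$. Assign $v_i$ to the three indices $y_i,L(0,i),R(0,i)$, and assign zero to all other indices of $V$. Let $\Gamma\succeq0$ be the resulting Gram matrix. Its nonzero entries are copies of entries of $Y$. Among the positions $\pos_\ell(u)$ with $\ell<4h$, it equals $Y_{ij}$ when $\ell=0$ and $u$ is the source cell $(i,j)$, and it vanishes at all the others.

Let $E$ be the symmetric matrix that holds the value of the label of $u$ at each of these other positions $\pos_\ell(u)$ and its transpose, and is zero elsewhere. Let $D$ be the diagonal matrix with $D_{aa}=Q-\Gamma_{aa}\ge2kN$ at left and right indices and zero at each $y_i$. A left or right index meets only two of the $4h$ blocks used by the positions. So each row of $E$ has at most $2k$ nonzero entries, each of magnitude at most $N$. Hence $D+E$ is diagonally dominant, and
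\[
W=\Gamma+D+E\succeq0.
\]
This matrix satisfies (G1), (G2) and (G4) by construction. It satisfies (G3) because $E$ only joins left indices to right indices, and each pair in (G3) contains an index that was assigned the zero vector.

All three entries in \eqref{eq:source} equal $Y_{ij}$. The routing tests hold because $u$ and $\pi(u)$ have the same label. The equation tests hold by Fact~\ref{fact:isolate}. Lemma~\ref{lem:probe} now gives a $0$-completion of $\Delta M$, using two matrix products.

\emph{Part (b).} The matrix $\Delta Z$ is a $\Delta\varepsilon$-completion of the extension. Let $W$ be its block on $V$. By Lemma~\ref{lem:probe}, every test holds to within
\[
\eta=\sqrt{\Delta\varepsilon\cdot4K\cdot2\Delta}.
\]
Put $Y_{ij}=W(y_i,y_j)$. Give every other variable the value of $W$ on one fixed board cell with that label, or zero if there is no such cell.

Summing \eqref{eq:route} over $\ell$ shows that the values of $W$ on the cells $u$ and $\pi(u)$ differ by at most $4h\eta$. Two cells with the same label therefore differ by at most $64hN\eta$. By \eqref{eq:source}, the source cell $(i,j)$ is within $2\eta$ of $Y_{ij}$. So every occupied cell is within $(64hN+2)\eta$ of the value of its label.

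The matrix $W$ satisfies (G4) exactly, so Fact~\ref{fact:isolate} applies to the equation tests. Each short equation thus holds to within $\eta+3(64hN+2)\eta\le200hN\eta$. Since $Y\succeq-\Delta\varepsilon I$ and $J^TJ=I/2$, the matrix
\[
X=J^TYJ+\tfrac12\Delta\varepsilon I
\]
is PSD. Fact~\ref{fact:short}(b) gives
\[
\|\cA X+Bx-b\|_\infty\le800hN^2\eta+N\Delta\varepsilon.
\]
Also $X_{ii}=\frac12(1-Y_{i,d+i}+\Delta\varepsilon)\le1+\Delta\varepsilon$ and $|x_j|\le Q+\Delta\varepsilon\le2\Delta$. All of $h,K,\Delta$ are $S^{O(1)}$, which proves (b).
\end{proof}

\section{Existence of positive semidefinite completions}

We now turn to Question 1, using three problems from sparse linear algebra. In each, $H$ is a real matrix with entries in $[-1,1]$. From here on $N$ denotes the number of its nonzeros plus the number of its rows and columns, and $a$ is a fixed positive integer.
\begin{itemize}
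\item \textsc{Rank}: compute the rank of $H$.
\item \textsc{Test}: for symmetric $H$, distinguish $H\succeq0$ from $\lambda_{\min}(H)\le-N^{-a}$.
\item \textsc{Solve}: for square $H$ with least singular value at least $N^{-a}$, and $b$ with $\|b\|_\infty=1$, find $x$ with $\|Hx-b\|_\infty\le N^{-a}$.
\end{itemize}
Call a problem \emph{subquadratic} if there is a $\delta>0$ such that it has an $O(N^{2-\delta})$-time algorithm for every fixed $a$.

None of the three is known to be subquadratic. Krylov methods take $\tilde O(N^2)$ arithmetic operations, and for \textsc{Solve} this bound was only recently attained in bit complexity~\cite{kelner}. Bafna and Vyas~\cite[Conjecture 2]{bv} conjecture that finding the rank of an $O(q)\times q$ matrix with $\tilde O(q)$ nonzeros takes $\Omega(q^2)$ time on a real RAM. This implies that \textsc{Rank} is not subquadratic. The hypotheses for the other two problems are our own formulations. Kyng, Wang and Zhang~\cite{kwz} use hypotheses of the same kind as the one for \textsc{Solve}, and both are supported by matrix-vector query lower bounds for eigenvalues and linear systems~\cite{bhsw}.

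\begin{theorem}\label{thm:q1}
Fix $1<\mu\le2$ and $\delta>0$, and consider partial matrices with $m=\Theta(n^\mu)$.
\begin{enumerate}
\item[(a)] Unless \textsc{Rank} is subquadratic, no algorithm decides completability in $O(m^{2-\delta})$ time.
\item[(b)] Unless \textsc{Test} is subquadratic, there is a $c>0$ such that no $O(m^{2-\delta}\varepsilon^{-c})$-time algorithm distinguishes completable matrices from those with no $\varepsilon$-completion.
\item[(c)] Unless \textsc{Solve} is subquadratic, there is a $c>0$ such that no $O(m^{2-\delta}\varepsilon^{-c})$-time algorithm finds an $\varepsilon$-completion of a completable matrix.
\end{enumerate}
Moreover, if one of these three tasks can be done in $\tilde O(nm)$ time at all densities, then the corresponding problem can be solved in $N^{3/2+o(1)}$ time.
\end{theorem}

Since $nm=\Theta(m^{1+1/\mu})$, each part excludes $\tilde O(nm)$ time for every $\mu>1$. Parts (b) and (c) show that a polynomial dependence on the precision, as in~\cite{angell}, cannot be avoided at that running time. ARC named hardness relative to PSD testing as one way to resolve Question 1. Part (b) is such a reduction, in which a completion problem of order $n$ tests a sparse matrix of order $n^{2-o(1)}$.

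We use Theorem~\ref{thm:main} with $d=0$, and call such an instance $Bx=b$ a \emph{system}. Recall that it is feasible if it has a solution with $\|x\|_\infty\le1$. Put $C_1=2C+8$. A \emph{$\zeta$-solution} of a system of size $S$ is a vector $x$ with
\[
\|x\|_\infty\le S^{C_1},\qquad\|Bx-b\|_\infty\le\zeta.
\]
By Theorem~\ref{thm:main}, an $\varepsilon$-completion yields an $S^C\sqrt\varepsilon$-solution.

\begin{fact}\label{fact:signs}
If $v\in\RR^q$ is a unit vector and $g$ is uniform in $\{\pm1\}^q$, then $|\langle g,v\rangle|\ge1/2$ with probability at least $3/16$.
\end{fact}

\noindent This is the Paley--Zygmund inequality applied to $\langle g,v\rangle^2$, which has mean $1$ and second moment at most $3$.

The next lemma expresses PSD testing as one system. It unrolls a rational iteration with geometrically spaced shifts, as in the alternating direction method~\cite{pr}.

\begin{lemma}\label{lem:test}
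Fix $a$ and let $N$ be sufficiently large. From an instance of \textsc{Test} one can construct, in $\tilde O(N)$ time, a random system of size $O(N\log^2N)$ and a number $\zeta=N^{-O(1)}$ with the following properties. If $H\succeq0$, the system is feasible. If $\lambda_{\min}(H)\le-N^{-a}$, then with probability at least $3/16$ it has no $\zeta$-solution.
\end{lemma}

\begin{proof}
Let $q$ be the order of $H$, and put
\[
\gamma=\frac{N^{-a}}{4N},\qquad H'=\frac H{4N}+\gamma I,\qquad\Lambda=N^{2C_1},\qquad t=\big\lceil\log_2(8q^{3/2}\Lambda)\big\rceil.
\]
Then $\|H'\|_2\le1/2$. Let $s_1,\dots,s_\kappa$ be a list in which each of $2^{-1},2^{-2},\dots,2^{-\lceil\log_2(1/\gamma)\rceil}$ appears $t$ times. Thus $\kappa=O(\log^2N)$ and every $s_\ell\ge\gamma/2$. For a random sign vector $g$, take the following system in the unknowns $x_0,\dots,x_\kappa,y\in\RR^q$:
\[
x_0=g/q,\qquad(s_\ell I+H')x_\ell=(s_\ell I-H')x_{\ell-1}\quad(\ell\in[\kappa]),\qquad x_\kappa=2^{-t}y.
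\]
Its coefficients lie in $[-1,1]$. Its size is $S=O(N\log^2N)\le N^2$.

Suppose $H\succeq0$. Every eigenvalue $\lambda$ of $H'$ then lies in $[\gamma,1/2]$. Step $\ell$ multiplies the corresponding component by $(s_\ell-\lambda)/(s_\ell+\lambda)$, which has magnitude at most $1$. At least $t$ steps have $s_\ell\le\lambda\le2s_\ell$, and for these the magnitude is at most $1/3$. So the exact solution has $\|x_\ell\|_2\le1$ for all $\ell$, and $\|y\|_2\le(2/3)^t$. The system is feasible.

Suppose instead that $\lambda_{\min}(H)\le-N^{-a}$. Then $H'$ has a unit eigenvector $v$ with eigenvalue $\lambda\le0$. Take any $\zeta$-solution and put $\xi_\ell=\langle v,x_\ell\rangle$. We have
\[
(s_\ell-\lambda)|\xi_{\ell-1}|\le|s_\ell+\lambda|\,|\xi_\ell|+\sqrt q\,\zeta.
\]
Since $|s_\ell+\lambda|\le s_\ell-\lambda$ and $s_\ell-\lambda\ge\gamma/2$, this gives $|\xi_{\ell-1}|\le|\xi_\ell|+2\sqrt q\,\zeta/\gamma$. Combining these inequalities with the first and last equations and with $\|y\|_\infty\le\Lambda$, we get
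\[
|\langle g,v\rangle|\le q^{3/2}\big(2^{-t}\Lambda+(2+2\kappa/\gamma)\zeta\big).
\]
Choose $\zeta^{-1}=8q^{3/2}(2+2\kappa/\gamma)$. The right side is then at most $1/4$, and Fact~\ref{fact:signs} completes the proof.
\end{proof}

\subsection{Running time analysis}

\begin{proof}[Proof of Theorem~\ref{thm:q1}]
Every system below has size $\tilde O(N)$. Theorem~\ref{thm:main} turns it, in $N^{1+o(1)}$ time, into a partial matrix with $n\le N^{1/2+o(1)}$ and $\Omega(n^2/\log^2n)\le m\le N^{1+o(1)}$. In particular $nm\le N^{3/2+o(1)}$. Each reduction makes only polylogarithmically many calls, so the reductions also prove the last claim of the theorem.

To reach a prescribed density we pad the matrix. For $\mu<2$, append indices whose only given entry is a diagonal $1$, until the order is $\lceil m^{1/\mu}\rceil$. For $\mu=2$, append a fully given identity block of order $n$. Padding does not affect whether an $\varepsilon$-completion exists, and it keeps $m\le N^{1+o(1)}$. We may assume $\delta\le1$.

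(a) By \cite[Lemma 3.5]{bv}, \textsc{Rank} reduces in randomized $\tilde O(N)$ time to $O(\log N)$ singularity tests for square matrices of order $O(N)$ with $\tilde O(N)$ nonzeros. Let $H$ be one of these matrices, scaled to have entries in $[-1,1]$. For a random sign vector $g$, take the system
\[
Hx=0,\qquad\langle g,x\rangle=1/2.
\]
If $H$ is nonsingular, there is no solution. By Theorem~\ref{thm:main}(b) with $\varepsilon=0$, the partial matrix is then not completable. If $H$ has a unit kernel vector $v$, then with probability at least $3/16$ the vector $v/(2\langle g,v\rangle)$ is feasible, and the partial matrix is completable. After repetition to reduce the error, an $O(m^{2-\delta})$-time algorithm solves \textsc{Rank} in $N^{2-\delta+o(1)}$ time.

(b) Choose $a$ such that \textsc{Test} has no $O(N^{2-\delta/2})$-time algorithm. Apply Lemma~\ref{lem:test} and set $\varepsilon=(\zeta/S^C)^2$, so that $\varepsilon\ge N^{-a'}$ for a constant $a'$. If $H\succeq0$, the partial matrix is completable. If $\lambda_{\min}(H)\le-N^{-a}$, then with probability at least $3/16$ it has no $\varepsilon$-completion. Take $c=\delta/(4a')$. A constant number of calls then decides \textsc{Test} in $N^{2-3\delta/4+o(1)}$ time, a contradiction.

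(c) Choose $a$ in the same way for \textsc{Solve}. The system $Hx=b/N^{a+1}$ is feasible, since $\|H^{-1}b\|_2\le N^{a+1/2}$. A $\zeta$-solution with $\zeta=N^{-2a-1}$, multiplied by $N^{a+1}$, answers \textsc{Solve}. Choose $\varepsilon$ and $c$ as in (b).
\end{proof}

\section{Fast approximate squaring}

In Question 2 the algorithm receives a factor $A$ of one completion, and it can return $AA^T$ in $n^{\omega+o(1)}$ time. So a lower bound of $m^{2-o(1)}$ cannot hold at all densities without some restriction. We show that it does hold once the answer depends only on the given entries.

Call an algorithm for Question 2 \emph{canonical} if there is a measurable function $\Phi$ of the partial matrix, of $\varepsilon$ and of the algorithm's random choices with the following property. Whenever $AA^T$ is positive definite, with probability at least $2/3$ the output is an $\varepsilon$-completion that is within $\varepsilon$ of $\Phi$ in every entry. The algorithm may use $A$ in any way to compute this output.

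One example is any algorithm that computes the maximum-determinant completion to entrywise accuracy $\varepsilon/n$ and then resets the given entries. This completion is the covariance matrix of the maximum-entropy Gaussian~\cite{dempster}. The completion of least Frobenius norm gives another example. So does any algorithm that reads only the given entries, as the method of~\cite{angell} does.

\begin{theorem}\label{thm:q2}
Fix $1<\mu\le2$ and $\delta>0$. Unless both \textsc{Test} and \textsc{Solve} are subquadratic, there is a $c>0$ such that no canonical algorithm for Question 2 runs in $O(m^{2-\delta}\varepsilon^{-c})$ time on instances with $m=\Theta(n^\mu)$.
\end{theorem}

The reduction has to supply $A$, so it must already know a solution of the system that it encodes. We plant a random solution in a homogenized system. A canonical algorithm will probably return a different one, and the difference of the two solves the original system.

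\begin{lemma}\label{lem:plant}
Let $Bx=b$ be a system of size $S$, and let $0<\zeta\le1$. Using one call to a canonical algorithm, with $m=\Theta(n^\mu)\le S^{1+o(1)}$ and $\varepsilon=\frac12(\zeta/S^{C_1})^2$, and $S^{\max\{3/2,\,2/\mu\}+o(1)}$ additional time, one can output a vector $x$ with the following property. If the system is feasible, then $x$ is a $\zeta$-solution with probability at least $1/3$.
\end{lemma}

\begin{proof}
Let $q\ge1$ be the number of unknowns, and put $\tilde B=[B\ \ {-b}]/S$. Draw $z$ uniformly from $[-1,1]^{q+1}$. The system with matrix $\tilde B$ and right-hand side $\tilde Bz$ has data in $[-1,1]$ and size at most $2S\le S^2$, and $z$ is feasible for it. Let $M$ be its partial matrix. Note that $M$ depends on $z$ only through $\tilde Bz$.

Use Theorem~\ref{thm:main}(a) to compute a $0$-completion of $M$ from $z$. Add $\varepsilon I$ and take a Cholesky factor $A$. This takes $S^{3/2+o(1)}$ time. Pad $M+\varepsilon I$ as before, and pad $A$ with an identity block, in $S^{2/\mu+o(1)}$ time. Then call the algorithm.

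If the call succeeds, removing the padding and subtracting $\varepsilon I$ leaves a $2\varepsilon$-completion of $M$. Theorem~\ref{thm:main}(b) gives a vector $z'$ with
\begin{equation}\label{eq:second}
\|z'\|_\infty\le S^{2C},\qquad\|\tilde B(z'-z)\|_\infty\le S^{2C}\sqrt{2\varepsilon}.
\end{equation}
Write $z'-z=(\hat x,\tau)$ with $\tau\in\RR$. We output $x=\hat x/\tau$, or zero if $\tau=0$.

We next show that $\tau$ is unlikely to be small. Let $\theta=1/(36(q+1))\ge S^{-7}$, and fix the random choices of the algorithm. The coordinate $z'_{q+1}$ is zero or a multiple, by at most $S^{2C}$, of one entry of the output. So there is a measurable function $f$, obtained from that entry of $\Phi$, such that a successful call has
\[
|z'_{q+1}-f(\tilde Bz)|\le S^{2C}\varepsilon\le\theta.
\]
Consider the set
\[
\mathcal E=\{z\in[-1,1]^{q+1}:|z_{q+1}-f(\tilde Bz)|<2\theta\}.
\]
Let $x_\star$ be feasible for the original system and put $v=(x_\star,1)$. Then $\tilde Bv=0$ and $\|v\|_\infty=1$. Translation by $4\theta v$ increases $z_{q+1}-f(\tilde Bz)$ by exactly $4\theta$. The ten sets $\mathcal E+4j\theta v$, for $j=0,\dots,9$, are therefore disjoint. They all lie in the cube scaled by $1+36\theta$. Comparing volumes,
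\[
\Pr[z\in\mathcal E]\le\tfrac1{10}(1+36\theta)^{q+1}<\tfrac e{10}<\tfrac13.
\]
This holds for every fixing of the random choices. So with probability at least $1/3$ the call succeeds and $z\notin\mathcal E$, and then $|\tau|\ge\theta$. Since $Bx-b=S\tilde B(z'-z)/\tau$, the bounds \eqref{eq:second} give
\[
\|x\|_\infty\le(S^{2C}+1)S^7\le S^{C_1},\qquad\|Bx-b\|_\infty\le S^{2C+8}\sqrt{2\varepsilon}=\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q2}]
We may assume $\delta\le\min\{1/2,\,2-2/\mu\}$. Whether a vector is a $\zeta$-solution can be checked in $O(S)$ time. A constant number of repetitions of Lemma~\ref{lem:plant} therefore finds a $\zeta$-solution of a feasible system with any desired constant probability, and never reports a false one. Applied to the system $Hx=b/N^{a+1}$ with $\zeta=N^{-2a-1}$, this answers \textsc{Solve}. Applied to a constant number of independent systems from Lemma~\ref{lem:test}, it decides \textsc{Test}.

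Take one of the two problems that is not subquadratic, and choose $a$ for which it has no $O(N^{2-\delta/2})$-time algorithm. All calls have $\varepsilon\ge N^{-a'}$ for a constant $a'$. With $c=\delta/(4a')$, the total time would be $N^{2-3\delta/4+o(1)}$, a contradiction.
\end{proof}

\end{document}
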